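# A Short Convergence Proof for Federated Objective Rectification

Claude

*Autonomous unpublished manuscript*

## Abstract

HaFedHo [Lu *et al.*, 2026] counters data heterogeneity by adding to each client's loss a linear term built from the previous round. We give a short, self-contained proof of its non-convex convergence theorem. One triangle inequality, in a norm averaged over the whole run, bounds client drift and the rectification term together. One exact identity then makes the objective telescope. The constants are explicit and give the rate $O(1/\sqrt{m\lambda T}+m/T)$ for $m$ clients per round, $\lambda$ local steps and $T$ rounds. The stated inequality holds for all parameters. Its step-size threshold is independent of $T$ under two explicit conditions, and counterexamples show that neither can be dropped. We also show that the companion estimation-error theorem is false as printed, and prove a corrected form.

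## 1 Introduction

In Federated Learning (FL), a server trains a model by averaging updates that clients compute on private data [McMahan *et al.*, 2017]. When the data differ across clients, the local models drift apart. Many methods limit this drift by feeding information from earlier rounds into the local steps.

HaFedHo [Lu *et al.*, 2026] is one such method. Each client adds a multiple of the previous global update to its gradients, after removing its own contribution. The main guarantee, Theorem 2 of that paper, states that for a run of $T$ rounds with a sufficiently small learning rate,

$$
G^2:=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\Gamma(w^t)\|^2\le\frac{\Gamma(w^0)-\Gamma^*}{T\,C_G}+\frac{C_\Sigma}{C_G}. \tag{1}
$$

Here $\Gamma$ is the global objective, $w^t$ is the global model, and $C_G,C_\Sigma$ are constants.

The difficulty is circular dependence. The drift depends on the correction, the correction depends on the previous drift, and the correction also depends on which clients were sampled. Analyses of related methods usually give each error its own recursion and then combine the recursions.

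We instead track one number, the root-mean-square size of the local search directions over the entire run. Every error term is bounded in terms of this number, and the number satisfies a single linear inequality.

This paper makes three contributions:

- We prove (1) with explicit constants and linear speedup. The proof solves no recursion for the drift or the momentum error, and needs neither a sampling-variance formula nor bounded gradients.
- We give two conditions under which one learning rate serves every $T$, and examples of exponential divergence when either is omitted.
- We refute the printed estimation-error bound (Theorem 1 of Lu *et al.*) and derive a corrected bound from the same inequality.

## 2 Preliminaries

### 2.1 Federated Learning

There are $n$ clients with losses $f_i:\mathbb R^d\to\mathbb R$ and data fractions $p_i\ge0$, where $\sum_ip_i=1$. As in Eq. (1) of Lu *et al.*, the objective is $\Gamma=\frac1n\sum_if_i$. It has a finite infimum $\Gamma^*$, and we put $\Delta=\Gamma(w^0)-\Gamma^*$. Each round $t$ uses an independent, uniformly random set $\mathcal M_t$ of $m$ clients. All mini-batches $\zeta_i^{t,k}$ are drawn independently.

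### 2.2 Objective Rectification

Fix a learning rate $\eta>0$ and a penalty factor $\mu\ge0$. Up to an additive constant, client $i$ uses the objective $f_i(w)+\mu\langle h_i^t,w\rangle$ in round $t$. Starting from $w_i^{t,0}=w^t$, HaFedHo computes

$$
\begin{aligned}
w_i^{t,k+1}&=w_i^{t,k}-\eta\big(\nabla f_i(w_i^{t,k};\zeta_i^{t,k})+\mu h_i^t\big),\qquad 0\le k<\lambda,\\
g_i^t&=(w^t-w_i^{t,\lambda})/\eta,\qquad g^t=\frac1m\sum_{i\in\mathcal M_t}g_i^t,\\
w^{t+1}&=w^t-\eta g^t,\qquad h_i^{t+1}=g^t-p_i\mathbf 1_{\{i\in\mathcal M_t\}}\,g_i^t.
\end{aligned} \tag{2}
$$

We number rounds from $0$ and take $h_i^0=0$. Remark 1 covers the original numbering and an arbitrary initial buffer.

## 3 Related Works

We sort earlier work by the part of the argument to which it relates.

**Momentum in the Local Steps.** Without the subtraction of $p_ig_i^t$, recursion (2) is a rescaled form of FedCM [Xu *et al.*, 2021]. FedFOR [Tian *et al.*, 2022] obtains a related correction from a first-order expansion of the global objective. The FedCM analysis assumes a bounded global gradient and measures stationarity at auxiliary points. Cheng *et al.* [2024] couple a momentum-error recursion with a drift estimate. Under full participation they need no heterogeneity assumption, which is a stronger conclusion than ours in that setting. Yu *et al.* [2019] prove linear speedup for local momentum under full participation. These analyses do not include the client-specific subtraction.

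**Auxiliary Sequences.** Shifting the iterate by a multiple of the momentum is a standard heavy-ball device [Ghadimi *et al.*, 2015; Yan *et al.*, 2018; Xu *et al.*, 2021]. Our sequence $z^t$ adapts it, with client weights chosen to cancel the subtraction exactly. These weights reveal an objective inconsistency of the kind that Wang *et al.* [2020] found for unequal local work. Letting unsampled clients run virtual local steps is also standard; see Wang *et al.* [2026] and their references.

**Drift and Small-Gain Estimates.** Client drift is usually bounded by a recursion over the local steps [Karimireddy *et al.*, 2020]. The recent FedAvg analysis of Wang *et al.* [2026], under weaker assumptions than ours, combines a sampling-variance identity with three separate error estimates. Closing a loop of inequalities between norms of whole sequences is the small-gain method, used in distributed optimization by Nedić *et al.* [2017]. Liu [2026] likewise sums errors over rounds and absorbs them. We apply this idea to rounds, clients and local steps at once.

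## 4 Methodology

### 4.1 Motivation

Put $\gamma=\eta\lambda$ and $\rho=\mu\lambda$. For client-indexed families, write $\bar x=\frac1n\sum_ix_i$ and $ax=(a_ix_i)_i$.

Suppose the gradients were frozen. In a steady state, the mean $v_i$ of $g_i/\lambda$ would satisfy $v_i=\nabla f_i+\rho\bar v-\rho p_i\frac mnv_i$. Solving gives the server step $\gamma\bar v=\alpha\,\overline{a\nabla f}$, where

$$
a_i=\frac1{1+\rho p_im/n}\in(0,1],\qquad \alpha=\frac{\gamma}{1-\rho\bar a}. \tag{3}
$$

This suggests comparing HaFedHo with gradient descent using step size $\alpha$ and client weights $a_i$. The proof uses only the definitions (3), and not the frozen-gradient picture.

### 4.2 Reformulating HaFedHo

**Sampling Last.** Let all $n$ clients perform their local steps, and draw $\mathcal M_t$ afterwards. This leaves the law of the global iterates unchanged, and makes $\mathcal M_t$ independent of all local quantities of round $t$.

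**Two Linear Maps.** Define

$$
A_tx=\frac1m\sum_{i\in\mathcal M_t}x_i,\qquad (L_tx)_i=A_tx-p_i\mathbf 1_{\{i\in\mathcal M_t\}}x_i .
$$

Let $r_i^t=\mu h_i^t$ be the correction, $u_i^{t,k}=\nabla f_i(w_i^{t,k})+r_i^t$ the gradient of the rectified objective, and $\xi_i^{t,k}$ the mini-batch noise. With $v_i^t=g_i^t/\lambda$, recursion (2) becomes

$$
v_i^t=\frac1\lambda\sum_{k<\lambda}(u_i^{t,k}+\xi_i^{t,k}),\qquad w^{t+1}=w^t-\gamma A_tv^t,\qquad r^{t+1}=\rho L_tv^t. \tag{4}
$$

### 4.3 Theoretical Analysis

We use the three assumptions of Lu *et al.*

**Assumption 1 (Bounded Dissimilarity).** *There is $B\ge1$ with $\frac1n\sum_i\|\nabla f_i(w)\|^2\le B^2\|\nabla\Gamma(w)\|^2$ for all $w$.*

**Assumption 2 (Bounded Variance).** *Mini-batch gradients are unbiased and have variance at most $\sigma^2$.*

**Assumption 3 (Lipschitz Smoothness).** *Every $\nabla f_i$ is $\beta$-Lipschitz, where $\beta>0$.*

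By induction, all vectors in (4) are square integrable. The noises $\xi_i^{t,k}$ are martingale differences, so in $L^2$ they are orthogonal to one another and to $\nabla\Gamma(w^t)$.

**Definition 1 (Run Norm).** *For random vectors indexed by $t<T$, $i\le n$ and $k<\lambda$, let*

$$
\|x\|_T^2=\frac1{Tn\lambda}\sum_{t,i,k}\mathbb E\|x_i^{t,k}\|^2 .
$$

*A family that lacks an index is taken to be constant in that index.*

This is an $L^2$ norm, and $G=\|\nabla\Gamma(w^t)\|_T$. Set

$$
\nu=\sigma\sqrt{\frac{2}{m\lambda}},\qquad \varepsilon=\beta\eta\sqrt\lambda\,\sigma,\qquad W=\|u\|_T+\nu,
$$

and let $e_i^{t,k}=\nabla f_i(w_i^{t,k})-\nabla f_i(w^t)$ be the error caused by drift.

**Lemma 1 (Size Bound).** *We have*

$$
\|e\|_T\le\beta\gamma W+\varepsilon,\qquad \|A_t(av^t)\|_T\le W,\qquad \|L_tv^t\|_T\le W,\qquad \|r\|_T\le\rho W. \tag{5}
$$

*If $\rho<1$ and $\beta\gamma\le(1-\rho)/2$, then*

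$$
W\le V:=\frac{2(BG+\nu+\varepsilon)}{1-\rho}. \tag{6}
$$

*Proof.* We have $w_i^{t,k}-w^t=-\eta\sum_{j<k}(u_i^{t,j}+\xi_i^{t,j})$. The sum of the $u$'s has run norm at most $\lambda\|u\|_T$ by Cauchy–Schwarz. The sum of the $\xi$'s has run norm at most $\sqrt\lambda\,\sigma$ by orthogonality. Smoothness gives the first bound.

On the coordinates in $\mathcal M_t$, the map $L_t$ is the averaging projection minus $\operatorname{diag}(p_i)$. Both are symmetric matrices between $0$ and $I$, so their difference has norm at most $1$. Each of the other $n-m$ coordinates of $L_tx$ equals $A_tx$. With Jensen's inequality and $a_i\le1$, this gives

$$
\max\Big\{\|A_t(ax)\|^2,\ \frac1n\sum_i\|(L_tx)_i\|^2\Big\}\le\frac1m\sum_{i\in\mathcal M_t}\|x_i\|^2 .
$$

Averaging the right side over $\mathcal M_t$ gives $\frac1n\sum_i\|x_i\|^2$. Hence the $u$-part of $v^t$ contributes at most $\|u\|_T$ to the second and third norms in (5).

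The $\xi$-parts of the $v_j^t$ are orthogonal, with mean square at most $\sigma^2/\lambda$. Their squared coefficients sum to at most $1/m$ in $A_t(av^t)$, and to at most $1/m+p_i^2$ in $(L_tv^t)_i$. Since $\overline{p^2}\le1/n\le1/m$, they contribute at most $\nu$. This proves the second and third bounds. The fourth follows from $r^0=0$ and $r^{t+1}=\rho L_tv^t$.

Finally, apply the triangle inequality to $u_i^{t,k}=\nabla f_i(w^t)+e_i^{t,k}+r_i^t$:

$$
W\le BG+\nu+\varepsilon+(\beta\gamma+\rho)W .
$$

Rearranging gives (6). □

The effect of unequal weights is measured by

$$
\kappa=\bar a-s\sqrt{B^2-1}\le1,\qquad\text{where } s^2=\overline{(a-\bar a)^2}.
$$

**Theorem 1 (Convergence).** *Let Assumptions 1–3 hold.*

*(i) Suppose $\rho<1$ and $\kappa>0$, and take $\eta$ small enough that $\alpha\le\kappa(1-\rho)^2/(72\beta B^2)$. Then (1) holds for every $T\ge1$, with*

$$
C_G=\frac{\kappa\alpha}{2},\qquad C_\Sigma=\alpha\sigma^2\left(\frac{36\beta\alpha}{(1-\rho)^2m\lambda}+\frac{2\beta^2\eta^2\lambda}{\kappa}\right).
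$$

*(ii) For arbitrary $\mu$, $(p_i)$ and fixed $T$, inequality (1) holds for all sufficiently small $\eta$, with $C_G=\eta\lambda$ and $C_\Sigma=\beta\eta^2\lambda\sigma^2/m$.*

*Proof.* (i) Since $\gamma\le\alpha$, the bound (6) applies. From $\rho a_ip_im/n=1-a_i$ and (4),

$$
\overline{ar^{t+1}}=\rho\bar a\,A_tv^t-A_t\big((1-a)v^t\big)=A_t(av^t)-(1-\rho\bar a)A_tv^t .
$$

Because $\alpha(1-\rho\bar a)=\gamma$, the points $z^t:=w^t-\alpha\,\overline{ar^t}$ satisfy

$$
z^0=w^0,\qquad z^{t+1}=w^t-\alpha A_t(av^t).
$$

Expand both $\Gamma(z^{t+1})$ and $\Gamma(z^t)$ around $w^t$. By smoothness,

$$
\Big|\Gamma(z^{t+1})-\Gamma(z^t)+\alpha\big\langle\nabla\Gamma(w^t),\,A_t(av^t)-\overline{ar^t}\big\rangle\Big|\le\frac{\beta\alpha^2}{2}\Big(\|A_t(av^t)\|^2+\|\overline{ar^t}\|^2\Big).
$$

Averaging over $\mathcal M_t$ turns the second argument of the inner product into

$$
\overline{a(v^t-r^t)}=\frac1{n\lambda}\sum_{i,k}a_i\big(\nabla f_i(w^t)+e_i^{t,k}+\xi_i^{t,k}\big).
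$$

The correction has cancelled, and the noise contributes zero in expectation. Put

$$
Q=\frac1T\sum_{t<T}\mathbb E\big\langle\nabla\Gamma(w^t),\overline{a\nabla f(w^t)}\big\rangle,\qquad \delta=\frac{18\beta\alpha}{(1-\rho)^2}.
$$

Take expectations and sum over $t$. Using Cauchy–Schwarz, Lemma 1, $\gamma\le\alpha$ and $G\le V/2$, we obtain

$$
\begin{aligned}
\Big|\frac{\mathbb E\Gamma(z^T)-\Gamma(w^0)}{\alpha T}+Q\Big|
&\le G\|e\|_T+\beta\alpha W^2\le G\varepsilon+\tfrac32\beta\alpha V^2\\
&\le G\varepsilon+\delta\,(B^2G^2+\nu^2+\varepsilon^2).
\end{aligned} \tag{7}
$$

Next, $\overline{a\nabla f}=\bar a\,\nabla\Gamma+\overline{(a-\bar a)(\nabla f-\nabla\Gamma)}$. By Cauchy–Schwarz and Assumption 1, the last term has norm at most $s\sqrt{B^2-1}\,\|\nabla\Gamma\|$. Hence $Q\ge\kappa G^2$.

The step-size condition gives $\delta B^2\le\kappa/4$, and so $\delta\le1/\kappa$. Also $G\varepsilon\le\kappa G^2/4+\varepsilon^2/\kappa$. Since $\Gamma(z^T)\ge\Gamma^*$, inequality (7) yields

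$$
\frac\kappa2G^2\le\frac{\Delta}{\alpha T}+\delta\nu^2+\frac{2\varepsilon^2}{\kappa},
$$

which is (1) with the stated constants.

(ii) For $\eta\le1$, induction over the $T\lambda$ steps bounds every $\mathbb E\|u_i^{t,k}\|^2$ independently of $\eta$. Thus $G\le\|\nabla\Gamma(w^0)\|+O(\eta)$ as $\eta\to0$. If $\Delta>0$, the right side of (1) tends to infinity. If $\Delta=0$, then $\nabla\Gamma(w^0)=0$ and $G^2=O(\eta^2)$, which is eventually below $\beta\eta\sigma^2/m$ when $\sigma>0$. If $\Delta=\sigma=0$, Assumption 1 gives $\nabla f_i(w^0)=0$ for all $i$, so no iterate moves and $G=0$. □

**Analysis:** Part (ii) is the original statement read literally, with $\eta$ allowed to depend on $T$. That reading alone does not imply convergence, so the substance is in part (i). For large $T$, choosing $\alpha$ proportional to $\sqrt{m\lambda/T}$ in (i) gives

$$
G^2=O\Big(\frac1{\sqrt{m\lambda T}}+\frac mT\Big).
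$$

If $\sigma=0$, a constant learning rate gives $G^2=O(1/T)$.

When $\rho<1$, the condition $\kappa>0$ is automatic in two cases. For equal data fractions, $s=0$ and $\kappa\ge1/2$ for every $B$. For arbitrary fractions, Cauchy–Schwarz gives

$$
1-\kappa\le B\Big(\overline{(1-a)^2}\Big)^{1/2}\le\frac{B\rho m}{n^{3/2}},
$$

so $B\le n^{3/2}/m$ suffices. With $n=100$ and $m=10$, this reads $B\le100$.

Lemma 1 also controls the estimation error of Lu *et al.*, which for client $i$ in round $t$ is $\Theta_i^t=\mathbb E\|\mu h_i^{t+1}-\nabla\Gamma(w^t)\|^2$.

**Corollary 1 (Estimation Error Bound).** *Under the hypotheses of Theorem 1(i),*

$$
\frac1{Tn}\sum_{t,i}\Theta_i^t\le\frac{12}{(1-\rho)^2}\left[B^2G^2+\mu^2\sigma^2\Big(\frac{2\lambda}m+\beta^2\eta^2\lambda^3\Big)\right].
$$

*For $\eta$ proportional to $T^{-1/2}$, this is $O(T^{-1/2})+O(\mu^2\sigma^2)$.*

*Proof.* The square root of the left side is

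$$
\|\rho L_tv^t-\nabla\Gamma(w^t)\|_T\le G+\rho V\le\frac{2(BG+\rho\nu+\rho\varepsilon)}{1-\rho}.
$$

Square this and use $(x+y+z)^2\le3(x^2+y^2+z^2)$. □

**Remark 1 (Initialization).** The original pseudocode takes a buffer $g^0$ as input and begins local training at $w^0-\eta g^0$, with corrections of norm at most $\mu\|g^0\|$. Three adjustments cover this in part (i).

1. Increase $\nu$ by $\|g^0\|/(\lambda\sqrt T)$, so that $\|r\|_T\le\rho W$ still holds.
2. Start the telescoping sum at the first auxiliary point $z$. It lies within $2\alpha\|g^0\|/\lambda$ of $w^0$, and smoothness gives $\Gamma(z)-\Gamma^*\le2\Delta+\beta\|z-w^0\|^2$.
3. Bound the extra summand in (1) by $\|\nabla\Gamma(w^0)\|^2\le2\beta\Delta\le\Delta/C_G$.

Then (1) holds with constants $C_G/3$ and $C_\Sigma+O(\eta^2\|g^0\|^2)$. In part (ii), it suffices to add $\eta^2\|g^0\|^2$ to $C_\Sigma$.

## 5 Counterexamples

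### 5.1 Setup

All examples have $d=1$, $\sigma=0$, $w^0=1$ and $f_i(w)=c_iw^2/2$ with $\bar c=1$. Thus $\Gamma(w)=w^2/2$, and Assumptions 1–3 hold with $B^2=\overline{c^2}$ and $\beta=\max_i|c_i|$. If $G^2\to\infty$ as $T\to\infty$, then (1) cannot hold with constants independent of $T$.

### 5.2 Ablation of the Hypotheses

**Proposition 1 (Large Penalty).** *Let $c_i=1$, $p_i=1/n$ and $\rho(1-m/n^2)>1$. For every sufficiently small $\eta$, $G^2$ grows exponentially in $T$.*

*Proof.* Put $\theta=1-(1-\eta)^\lambda\in(0,1)$. Then $\eta g_i^t=\theta(w^t+r_i^t)$ and $\overline{r^{t+1}}=\mu(1-m/n^2)g^t$. Hence $x_t=\mathbb Ew^t$ satisfies

$$
x_{t+1}=(1-\theta)x_t+b(x_t-x_{t-1}),\qquad x_{-1}=x_0=1,
$$

where $b=\mu(1-m/n^2)\theta/\eta$. Since $\theta/\eta\to\lambda$, we have $b>1$ for small $\eta$.

The characteristic polynomial is $X^2-(1-\theta+b)X+b$. Non-real roots have modulus $\sqrt b>1$. Real roots are positive, and they lie on the same side of $1$ because the polynomial equals $\theta>0$ there. Their product is $b$, so both exceed $1$. In either case $x_t^2+x_{t-1}^2$ grows exponentially, and $\mathbb E(w^t)^2\ge x_t^2$. □

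**Proposition 2 (Unequal Weights).** *Fix any parameters with $\rho<1$ and $\kappa<0$. There are losses with dissimilarity $B$ such that, for every sufficiently small $\eta$, $G^2$ grows exponentially in $T$.*

*Proof.* Here $s>0$. Take $c_i=1-\sqrt{B^2-1}\,(a_i-\bar a)/s$. Then $\bar c=1$, $\overline{c^2}=B^2$ and $\overline{ac}=\kappa$, so $Q=\kappa G^2$.

Write $S_T=\sum_{t<T}\mathbb E(w^t)^2$. The derivation of (7) used only $\rho<1$ and $\beta\gamma\le(1-\rho)/2$. Once also $\delta B^2\le|\kappa|/2$, it gives

$$
\frac{\alpha|\kappa|}2S_T\le\mathbb E\Gamma(z^T)\le\mathbb E(w^{T-1})^2+\mathbb E(z^T-w^{T-1})^2 .
$$

By Lemma 1, the last term is at most $T\alpha^2V^2=4\alpha^2B^2S_T/(1-\rho)^2$. For small $\eta$, this is at most $\alpha|\kappa|S_T/4$ for all $T$. Therefore $S_T-S_{T-1}\ge\alpha|\kappa|S_T/4$, with $S_1=1$. □

### 5.3 The Printed Estimation-Error Bound

When $\sigma=0$, Theorem 1 of Lu *et al.* asserts that the estimation error is $O(1/T)$ for a sufficiently small learning rate $\eta=O(1/T)$. Such a rate does not let the model move far enough.

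**Proposition 3.** *Let $c_i=1$, $p_i=1/n$, $m=n$, $\lambda=1$, $\mu\le1/4$ and $\eta\le1/6$. Then $\Theta_i^t\ge\frac14(1-\frac32\eta)^{2T}$ for all $i$ and all $t\le T$. In particular, the error stays bounded away from zero when $\eta=O(1/T)$.*

*Proof.* All clients share one correction $r^t$, and

$$
w^{t+1}=w^t-\eta(w^t+r^t),\qquad r^{t+1}=\mu(1-1/n)(w^t+r^t).
$$

If $0\le r^t\le w^t/2$, then $w^{t+1}\ge(1-\frac32\eta)w^t\ge\frac34w^t$ and $0\le r^{t+1}\le\frac38w^t\le w^{t+1}/2$. By induction these bounds hold for all $t$. Hence $w^t-r^{t+1}\ge\frac12w^t\ge\frac12(1-\frac32\eta)^t$. □

## 6 Limitations and Future Work

**Comparison with the Original Proof.** Lu *et al.* place their proof and the values of $C_G,C_\Sigma$ in a supplement that was not available to us. We prove the statement in their main text with our own constants. Our claim of simplicity rests on comparison with the related analyses in Section 3. We have not optimized the numerical factors or the powers of $1-\rho$.

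**Boundary Cases.** For equal data fractions, Theorem 1(i) and Proposition 1 decide whether a bound uniform in $T$ holds, except when $1\le\rho\le(1-m/n^2)^{-1}$. For unequal fractions and $\rho<1$, only $\kappa=0$ is undecided. In these cases, and for unequal fractions with $\rho\ge1$, we prove only the fixed-horizon statement, Theorem 1(ii).

## 7 Conclusion

The convergence theorem for HaFedHo follows from one bound on the size of the search directions and one weighted telescoping identity. The same two facts give linear speedup and a corrected estimation-error bound. They also show how unequal data fractions can make the method diverge.

## References

[Cheng *et al.*, 2024] Ziheng Cheng, Xinmeng Huang, Pengfei Wu, and Kun Yuan. Momentum benefits non-IID federated learning simply and provably. In *ICLR*, 2024.

[Ghadimi *et al.*, 2015] Euhanna Ghadimi, Hamid Reza Feyzmahdavian, and Mikael Johansson. Global convergence of the heavy-ball method for convex optimization. In *European Control Conference*, 2015.

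[Karimireddy *et al.*, 2020] Sai Praneeth Karimireddy, Satyen Kale, Mehryar Mohri, Sashank Reddi, Sebastian Stich, and Ananda Theertha Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In *ICML*, 2020.

[Liu, 2026] Junkang Liu. CTP-FL: Common-trajectory gradient prediction for federated learning. *arXiv:2609.35130*, 2026.

[Lu *et al.*, 2026] Jianrong Lu, Bangwei Li, Zhuoya Gu, Peng Fang, Ziming Zhao, and Jianhai Chen. Harmonizing federated heterogeneous optimization via adaptive objective rectification. 2026.

[McMahan *et al.*, 2017] Brendan McMahan, Eider Moore, Daniel Ramage, Seth Hampson, and Blaise Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. In *AISTATS*, 2017.

[Nedić *et al.*, 2017] Angelia Nedić, Alex Olshevsky, and Wei Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM Journal on Optimization*, 27(4), 2017.

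[Tian *et al.*, 2022] Junjiao Tian, James Seale Smith, and Zsolt Kira. FedFOR: Stateless heterogeneous federated learning with first-order regularization. *arXiv:2209.10537*, 2022.

[Wang *et al.*, 2020] Jianyu Wang, Qinghua Liu, Hao Liang, Gauri Joshi, and H. Vincent Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. In *NeurIPS*, 2020.

[Wang *et al.*, 2026] Ziming Wang, Kun Huang, Karl Henrik Johansson, and Shi Pu. On federated averaging with partial participation under the ABC variance condition. *arXiv:2611.14239*, 2026.

[Xu *et al.*, 2021] Jing Xu, Sen Wang, Liwei Wang, and Andrew Chi-Chih Yao. FedCM: Federated learning with client-level momentum. *arXiv:2106.10874*, 2021.

[Yan *et al.*, 2018] Yan Yan, Tianbao Yang, Zhe Li, Qihang Lin, and Yi Yang. A unified analysis of stochastic momentum methods for deep learning. In *IJCAI*, 2018.

[Yu *et al.*, 2019] Hao Yu, Rong Jin, and Sen Yang. On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization. In *ICML*, 2019.
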